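# Stable Divergence of the Modified SG Conjugate Gradient Method outside the Sun–Liu Parameter Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun and Liu proved global convergence of a family of conjugate gradient methods under a relaxed Armijo test with a known Lipschitz constant, provided that a number $\eta$ determined by the parameters is positive. We show that this condition is sharp in a strong sense. For $\eta<0$ and in every dimension, we construct a smooth strongly convex function on which the iterates diverge geometrically from all but an arbitrarily small fraction of the unit ball. The divergence survives every sufficiently small perturbation of the gradient. For $\eta=0$ the method can cycle, but only when the constant in use is the least Lipschitz constant. We also show that the obvious isotropic quadratic counterexample is unstable in dimension at least two. When its eigenvalue is split into two close ones, the method converges from almost every starting point, at a rate close to an explicit constant, although it is unbounded from a dense $G_\delta$ set of starting points.

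**Mathematics Subject Classification:** 90C30, 65K05, 37N40

**Keywords:** Unconstrained optimization, conjugate gradient method, Armijo line search, counterexample, expanding map

## 1 Introduction

This paper concerns the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$
for a smooth function $f$ with gradient $g$. Write $f_k=f(x_k)$ and $g_k=g(x_k)$. The SG family of Shi and Guo [2] takes steps $x_{k+1}=x_k+\alpha_kd_k$, where $d_0=-g_0$ and
$$d_k=-g_k+\frac{g_k^T(g_k-g_{k-1})}{D_{k-1}}\,d_{k-1},\qquad D_k=(1-u)\|g_k\|^2-u\,g_k^Td_k. \tag{2}$$
The values $u=0$ and $u=1$ give the Polak–Ribière–Polyak (PRP) and Liu–Storey methods.

Sun and Liu [1] replaced the two line search inequalities of [2] by a single relaxed Armijo test, of a kind also found in [3]. Their first trial step contains a parameter $c$. They proved that $\|g_k\|\to0$ if
$$\eta:=1-\frac{1-c}{2}\Big(\frac{1-u}{c}+u\Big)>0,\quad\text{that is,}\quad c>c_*:=1-\frac{4}{3+\sqrt{9-8u}}. \tag{3}$$
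Five of the six parameter settings in their experiments violate (3), and all the runs succeed. It is therefore natural to ask whether (3) can be dropped, at least for generic problems.

The known counterexamples for conjugate gradient methods, from Powell [4] to Diao [5], concern other line searches. We know of no earlier result on the necessity of (3). Closer in technique are the attracting and perturbation-resistant cycles of the heavy-ball method [6, 7, 8]. There the momentum coefficient is below one, and a cycle can be stabilized by making the Hessian a suitable multiple of the identity near its points. Here the coefficient is too large for this when $n\ge2$ (Remark 2).

We prove three results.

* For $\eta=0$ the method can cycle, but it converges if the Lipschitz constant is overestimated. For small $\eta\geq0$ we find the exact constant in the decrease per step (Theorem 1).
* For $\eta<0$ and every $n$, the method diverges on an open set of strongly convex problems, from nearly all of the unit ball. The condition number need only be slightly above $2/c_*$, which is $6$ for PRP (Theorem 2).
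* For $\eta<0$ it also diverges on some isotropic quadratics, but that example is misleading. On nearby quadratics with two distinct eigenvalues, a chaotic motion of the search direction restores convergence almost everywhere (Theorem 3).

Prescribing derivatives along an orbit is the idea of Franks' lemma [9]. The chaotic map that appears is a generalized Boole transformation [10], and we perturb it by the familiar method of iterating unstable curves [11]. For chaos in gradient methods on quadratics, see [12].

We use global forms of the assumptions of [1].

**H1:** $f$ is continuously differentiable and bounded below on $\mathbb R^n$.

**H2:** $g$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$.

## 2 Modified SG Method

The method of [1] is as follows.

**Step 1** Fix $\mu,\rho\in(0,1)$, $c\in(0,1/2)$, $u\in[0,1]$ and $x_0$. Put $k=0$.

**Step 2** Stop if $g_k=0$. Otherwise form $d_k$ by (2).

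**Step 3** Put $s_k=\dfrac{1-c}{L}\dfrac{D_k}{\|d_k\|^2}$. Let $\alpha_k$ be the first $\alpha$ among $s_k,\rho s_k,\rho^2s_k,\dots$ with
$$f(x_k+\alpha d_k)\le f_k+\mu\alpha\big[g_k^Td_k+\tfrac12\alpha L\|d_k\|^2\big]. \tag{4}$$

**Step 4** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$, and return to Step 2.

**Remark 1.** The displayed algorithm in [1] has misprints, and the form above is the one used in its proofs. Multiplying $f$ and $L$ by the same positive number does not change the iterates. So **we take $L=1-c$ throughout**, and then $s_k=D_k/\|d_k\|^2$.

Call a step *full* if $\alpha_k=s_k$. Put $p_k=x_{k+1}-x_k$ and
$$\psi(t)=\frac{1-u}{1-t}+u,\qquad r(t)=t\psi(t)-1=\frac{2t-1-ut^2}{1-t}\qquad(0<t<1).$$
The function $r$ is strictly increasing and $r(L)=1-2\eta$. If $u<1$, then $r(1-c_*)=1$.

**Lemma 1** (essentially [1]). *If $g$ has Lipschitz constant $L'\le L$, then $D_k>0$ and*
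$$\|d_k+g_k\|\le L'\|g_k\|. \tag{5}$$

**Proof.** This is clear for $k=0$. Inductively, $\|d_k+g_k\|\le L'\|g_k\|\alpha_{k-1}\|d_{k-1}\|^2/D_{k-1}\le L'\|g_k\|$. Since $L'<1$, we get $g_k^Td_k<0$ and $D_k>0$. ∎

After a full step, $d_{k-1}/D_{k-1}=p_{k-1}/\|p_{k-1}\|^2$, so
$$d_k=-g_k+\frac{g_k^T(g_k-g_{k-1})}{\|p_{k-1}\|^2}\,p_{k-1}. \tag{6}$$
Suppose in addition that $g_k$ is parallel to $p_{k-1}$ and $g_k-g_{k-1}=tp_{k-1}$. Then $d_k=-(1-t)g_k$ and $s_kd_k=-\psi(t)g_k$.

**Lemma 2.** *Let $f=\frac\tau2\|x\|^2$ with $0<\tau\le L$, and let $r=r(\tau)>0$. If*
$$(1-\mu)\tau(r-1)\le\mu(L-\tau)(r+1), \tag{7}$$
*then for $x_0\neq0$ all steps are full and*
$$x_k=(1-\tau)(-r)^{k-1}x_0\qquad(k\ge1). \tag{8}$$
*If (7) is strict, then (4) is strict at every step.*

**Proof.** For a trial displacement $p$ that changes $f$ by $\Delta$, test (4) reads $(1-\mu)\Delta\le\frac\mu2(L-\tau)\|p\|^2$. The first trial point is $(1-\tau)x_0$, and it has $\Delta<0$. Each later trial point is $x_k-\psi(\tau)\tau x_k=-rx_k$. For it, $\Delta=\frac\tau2(r^2-1)\|x_k\|^2$ and $\|p\|=(1+r)\|x_k\|$, so the test is (7). ∎

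Call $\tau$ *admissible* if $0<\tau<L$, $r(\tau)>0$ and (7) is strict. If $\eta<0$, then $1-c_*<L$. Every $\tau$ slightly above $1-c_*$ is then admissible with $r>1$, and (8) diverges.

For admissible $\tau$, write $\psi,\psi',r$ for the values at $\tau$, and set
$$\bar s=\frac{\psi}{1-\tau},\quad \gamma=\frac{\bar s}{r},\quad \Lambda=\frac{\tau}{r(1-\tau)},\quad a=\frac\psi r+\frac{\psi'}{\psi},\quad b=\frac{\psi'}{r\psi}.$$
From $\tau-r(1-\tau)=1-\tau+u\tau^2$ and $\tau\psi=1+r$ we obtain
$$\Lambda>1,\qquad \frac{1+\Lambda+r\Lambda}{\gamma}=\tau-\frac1{\bar s},\qquad \frac1{a+b}\le\frac r\psi=\tau-\frac1\psi<\tau-\frac1{\bar s}. \tag{9}$$

We now linearize the method along (8). Let $1\le\|z\|\le\max(1,r)$, and choose orthonormal axes with $e_1=z/\|z\|$. Write
$$x_k=(-r)^k(z+\delta w_k),\qquad g_k=\tau x_k-(-r)^k\delta v_k. \tag{10}$$
Split $w_k=(\zeta_k,\xi_k)$ and $v_k=(v_k^\parallel,v_k^\perp)$ along $e_1$ and $e_1^\perp$.

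**Lemma 3.** *Let $\tau$ be admissible, let step $k-1$ be full, and let $w_{k-1},w_k,v_{k-1},v_k$ lie in a fixed bounded set. As $\delta\to0$, the coordinates $w_{k+1}$ of the trial point $x_k+s_kd_k$ satisfy*
$$\zeta_{k+1}=\zeta_k-av_k^\parallel-bv_{k-1}^\parallel,\qquad \xi_{k+1}=(1+\Lambda)\xi_k-\Lambda\xi_{k-1}-\gamma v_k^\perp \tag{11}$$
*up to an error $O(\delta)$ that is uniform in $k$ and $z$.*

**Proof.** By (6), the trial point is a function of $(x_{k-1},x_k,g_{k-1},g_k)$ that is smooth near the values for $\delta=0$. It commutes with scalings and orthogonal maps. It therefore suffices to find its derivative for $k=0$ and $z=e_1$.

For perturbations along $e_1$, the trial point is $x_k-\psi(t)g_k$, where
$$t=\tau-\delta\,\frac{rv_k^\parallel+v_{k-1}^\parallel}{1+r}+O(\delta^2).$$
Expanding and using $\tau/(1+r)=1/\psi$ gives the first equation.

For perturbations orthogonal to $e_1$, no inner product changes to first order. Thus $s_k=\bar s$, and the coefficient of $p_{k-1}$ in $s_kd_k$ is $\bar s\tau^2r/(1+r)=r^2\Lambda$. Hence
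$$-r\xi_{k+1}=\xi_k-\bar s(\tau\xi_k-v_k^\perp)+r^2\Lambda(\xi_k+\xi_{k-1}/r).$$
By (9), this is the second equation. ∎

A Hessian $\tau I-S_k$ at the $k$th point of the orbit corresponds to $v_k=S_kw_k$.

**Remark 2.** If every $S_k$ has $e_1$ as an eigenvector, the map $(\xi_{k-1},\xi_k)\mapsto(\xi_k,\xi_{k+1})$ has determinant $\Lambda^{n-1}$. For $n\ge2$ this exceeds one, so (11) is unstable. Stabilization requires Hessians that couple the two equations.

Fix $\varepsilon_0>0$. Let $\mathcal S$ be the set of symmetric matrices with all eigenvalues in $(-\varepsilon_0,\ \tau-1/\bar s)$. It is open and convex, and it contains $0$.

A *word* is a sequence $S_0,\dots,S_{N-1}$ in $\mathcal S$ with $S_{N-1}=0$. Through (11), with $v_{-1}=0$ and $v_k=S_kw_k$, it defines a linear map $(w_{-1},w_0)\mapsto(w_{N-1},w_N)$. Concatenating words composes their maps.

**Lemma 4.** *If $\tau$ is admissible and $r>1$, some word defines the zero map.*

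**Proof.** It suffices to annihilate any one given vector by a word. Indeed, appending a word that annihilates a nonzero vector in the range of the current word lowers the rank.

(i) *Make $\zeta\ne0$.* Suppose $\zeta_0=0$. If $\xi_{-1}=\xi_0=0$, the word $(0)$ already annihilates the vector. Otherwise, after applying $(0)$ if necessary, we have $\xi_0\ne0$. Choose a small symmetric $S$ with $e_1^TSw_0\ne0$. The word $(S,0)$ gives $\zeta_2=-(a+b)e_1^TSw_0\ne0$.

(ii) *Make $\xi$ small.* Choose $M$ with $\Lambda<M<\min(1+\Lambda,r\Lambda)$, and put $q=\Lambda/M<1$. For symmetric $M_k$ with $\|M_k\|\le M$, the matrix
$$S_k=\operatorname{diag}\big(0,\ ((1+\Lambda)I-M_k)/\gamma\big)$$
lies in $\mathcal S$ by (9). It leaves $\zeta$ fixed and gives $\xi_{k+1}=M_k\xi_k-\Lambda\xi_{k-1}$. Taking multiples of reflections for $M_k$, we can place $\xi_{k+1}$ anywhere in the closed ball with centre $-\Lambda\xi_{k-1}$ and radius $M\|\xi_k\|$.

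If $\|\xi_k\|<q\|\xi_{k-1}\|$, the choice $M_k=0$ gives $\|\xi_{k+1}\|\ge q\|\xi_k\|$. So we may assume $\|\xi_k\|\ge q\|\xi_{k-1}\|$. The ball then contains $0$ and a point of norm at least $M\|\xi_k\|$. Hence we can arrange $\|\xi_{k+1}\|=q\|\xi_k\|$, and this can be repeated indefinitely.

(iii) *Make $\xi$ zero.* When $\xi_k$ is small enough, choose $\xi_{k+1}=0$ instead. Then use $S_{k+1}=e_1y^T+ye_1^T$ with $y=(0,-\Lambda\xi_k/(\gamma\zeta))$. This matrix is small, so it lies in $\mathcal S$. It gives $v_{k+1}^\parallel=0$ and $\xi_{k+2}=0$.

(iv) *Make $\zeta$ zero.* Finish with $e_1e_1^T/(a+b),\,0,\,0$. These matrices lie in $\mathcal S$ by (9).

For $n=1$, only (iv) is needed. ∎

**Lemma 5.** *Let $\mathcal U$ be an open convex set of symmetric matrices containing $0$ and $S$. There is a $C^\infty$ function $h$, compactly supported in the open unit ball, with $h(w)=\frac12w^TSw$ near $0$ and $\nabla^2h\in\mathcal U$ everywhere.*

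**Proof.** Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $h(w)=\frac12\chi(t\log\|w\|)\,w^TSw$. As $t\to0^+$, its Hessian is $\chi(t\log\|w\|)S+O(t)$, uniformly in $w$. The segment $[0,S]$ is a compact subset of $\mathcal U$, so a small $t$ works. ∎

## 3 Global Convergence and Divergence

**Theorem 1.** *Assume H1, H2 and $\eta\ge0$, and suppose the method does not terminate. Then every step is full, and the following hold.*

*(a) If $\eta>0$ (the case of [1]), or if $g$ has a Lipschitz constant $L'<L$, then $\|g_k\|\to0$.*

*(b) If $\eta\le c/4$, then $f_k-f_{k+1}\ge2\eta(1-\eta)\|g_k\|^2/L$. For $f=\frac L2\|x\|^2$ and $k\ge1$, equality holds and $x_{k+1}=-(1-2\eta)x_k$. In particular, the method cycles on this function when $\eta=0$.*

**Proof.** Let $L'\le L$ be a Lipschitz constant of $g$. Measure vectors in units of $\|g_k\|$, and put $t=-g_k^Td_k$ and $D=1-u+ut$. By (5), $t\ge1-L'\ge c$ and $\|d_k\|\le2$. Hence $c\le D\le t\psi(L')$, and the descent lemma gives
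$$f_k-f(x_k+s_kd_k)\ge\frac{D(2t-L'D)}{2\|d_k\|^2}\ge\frac{c^2}{8}\big(1-r(L')\big)\ge0.$$
For $L'=L$, test (4) demands only $\mu$ times the second expression, so the step is full. In case (a) we have $r(L')<1$, and H1 gives $\sum\|g_k\|^2<\infty$.

For (b), (5) gives $\|d_k\|^2\le2t-1+L^2$. It suffices to show that
$$Q(t)=LD(2t-LD)-4\eta(1-\eta)(2t-1+L^2)$$
is nonnegative for $t\ge c$. At $t=c$ we have $LD=2c(1-\eta)$, so $Q(c)=0$ and $Q'(c)\ge(1-\eta)(2c-8\eta)\ge0$. Also $Q''=2Lu(2-Lu)\ge0$. The equality case follows from Lemma 2 with $\tau=L$. ∎

**Theorem 2.** *Let $\eta<0$, $n\ge1$ and $\varepsilon>0$. There exist numbers $r>1$ and $\sigma,C>0$, together with*

* *a function $f\in C^\infty(\mathbb R^n)$ with $m_1I\preceq\nabla^2f\preceq m_2I$, where $0<m_1<m_2<L$ and $m_2/m_1<2/c_*+\varepsilon$,*
* *a compact subset $X$ of the closed unit ball, containing at least the fraction $1-\varepsilon$ of its volume,*

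*such that the following holds. Let $\tilde f$ be any $C^1$ function with*
$$\|\nabla\tilde f(x)-\nabla f(x)\|\le\sigma(1+\|x\|)\quad\text{for all }x. \tag{12}$$
*Then the method with constant $L$, applied to $\tilde f$ from any $x_0\in X$, takes only full steps and has $\|x_k\|\ge Cr^k$. Moreover $\tilde f(x_k)\to+\infty$ and $\|\nabla\tilde f(x_k)\|\to\infty$.*

**Proof.** As $\tau\downarrow1-c_*$, we have $\bar s\tau=(1+r)/(1-\tau)\to2/c_*$. So we can fix an admissible $\tau$ with $r>1$, and then $\varepsilon_0$, such that $m_1=1/\bar s$ and $m_2=\tau+\varepsilon_0$ have the required properties. Fix $\varepsilon_1\in(0,1)$ with $r^n\big(1-(1-\varepsilon_1)^{n+1}\big)<\varepsilon/2$.

We first choose functions $h_k$ for the *model system*, which is (11) with $v_k=\nabla h_k(w_k)$.

*Capture stage.* Apply Lemma 5 with $\mathcal U=\mathcal S$ to each matrix of the word in Lemma 4, using $h=0$ for zero matrices. Near the origin the model system is then linear. So there is $\delta_0\in(0,1/2)$ such that every model orbit with $\|w_{-1}\|,\|w_0\|\le\delta_0$ and $v_{-1}=0$ stays in $\|w\|\le1/2$ and ends the stage at $(0,0)$.

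*Gathering stage.* For small $t>0$, consider the word
$$S_0=t\operatorname{diag}\Big(\frac1{a+b},\frac I\gamma\Big),\qquad S_1=\operatorname{diag}\Big(0,-\frac{\Lambda t\,I}{\gamma(1-t)}\Big),\qquad S_2=0.$$
From $w_{-1}=w_0=w$, equations (11) give $\|w_1\|\le\|w\|$ and $w_2=w_3=(1-t)w$.

Multiply the forms $\frac12w^TS_kw$ by a fixed smooth cutoff that is compactly supported in the open unit ball and equals $1$ for $\|w\|\le1-\varepsilon_1$. The resulting Hessians are $O(t)$, so they lie in $\mathcal S$ when $t$ is small. Fix such a $t$, and repeat the three functions $m$ times, where $(1-t)^m\le\delta_0/2$. This stage carries each state $w_{-1}=w_0$ of norm at most $1-\varepsilon_1$ to such a state of norm at most $\delta_0/2$. The orbit stays in $\|w\|\le1-\varepsilon_1$.

Let $h_0,h_1,\dots$ consist of the gathering stage followed by infinitely many capture stages. Only finitely many distinct functions occur.

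*The function.* Let $\delta>0$ be small. By Vitali's covering theorem, there are finitely many disjoint closed balls $B_i$ in the shell $1<\|z\|<r$, with centres $z_i$ and radii $\delta_i\le\delta$, that fill at least the fraction $1-\varepsilon_1$ of the shell. Choose orthogonal matrices $U_i$ with $U_ie_1=z_i/\|z_i\|$, and define
$$f(x)=\frac\tau2\|x\|^2-\sum_{k\ge0}\sum_i r^{2k}\delta_i^2\,h_k\Big(U_i^T\,\frac{(-r)^{-k}x-z_i}{\delta_i}\Big). \tag{13}$$
The terms are supported in the balls $(-r)^kB_i$, which are disjoint and locally finite. Hence $f$ is smooth and $\tau I-\nabla^2f\in\mathcal S$. This gives the Hessian bounds. Also, $f$ equals $\frac\tau2\|x\|^2$ on the unit ball and differs from it by $O(\delta^2\|x\|^2)$ elsewhere.

*The starting points.* Let $B_i'$ be $B_i$ shrunk about its centre by the factor $1-\varepsilon_1$. Let $X$ consist of the $x_0$ with $\|x_0\|\le1$ for which $(1-\tau)(-r)^{j-1}x_0\in\bigcup_iB_i'$ for some $2\le j\le J$. The $B_i'$ fill at least the fraction $(1-\varepsilon_1)^{n+1}$ of the shell. The rescaled shells that meet the unit ball lie in the ball of radius $r$. By the choice of $\varepsilon_1$, the set $X$ has the required volume when $J$ is large.

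*The true orbit.* Use coordinates (10) with $z_i$, $\delta_i$ and the axes $U_i$. While $\|w_k\|<1$, (12) and (13) give
$$v_k=\nabla h_k(w_k)+O(\sigma/\delta_i).$$
By Lemma 3, the trial point follows the model system with error $O(\delta+\sigma/\delta_i)$.

Integrating (12) shows that $\tilde f-f$ is a constant plus $O(\sigma(1+\|x\|^2))$. So, after subtracting $\tilde f(x_k)$ and dividing by $r^{2k}$, both sides of (4) are within $O(\delta+\sigma)$ of their values in Lemma 2. Since (7) is strict, the trial step is accepted. These estimates are uniform in $k$ and $i$.

Each stage has a fixed finite length, and the model maps are Lipschitz. The error accumulated in one stage is therefore $O(\delta+\sigma/\delta_i)$. Choose $\delta$ small, then fix the balls and $J$, and finally choose $\sigma$ small. This makes the accumulated error less than $\frac14\min(\varepsilon_1,\delta_0)$.

Now let $x_0\in X$, with corresponding indices $j$ and $i$. The points (8) with index below $j$ lie in the unit ball, and their tests are strict. By compactness, for small $\sigma$ the first $j$ steps for $\tilde f$ are full and stay within $O(\sigma)$ of (8).

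Renumber $x_j$ as $x_0$. Up to errors that vanish with $\sigma$, we have $w_{-1}=w_0$, $\|w_0\|\le1-\varepsilon_1$ and $v_{-1}=0$. After reducing $\sigma$ if necessary, the true orbit stays in $\|w\|<1$ and ends the gathering stage with its last two points in $\|w\|\le\delta_0$. By induction, the same holds for every capture stage. Thus $x_k\in(-r)^kB_i$ for all $k\ge0$.

The bound $\|x_k\|\ge Cr^k$ follows. The last two assertions follow from strong convexity and (12) once $\sigma<m_1$. ∎

**Remark 3.** The gap between $m_2$ and $L$ is not the cause of the divergence. By Lemma 5, choose $h$ with $\nabla^2h(0)=LI$ and $\nabla^2h\succ-\frac\tau2I$. For small $\delta'$ and a suitable $t\in(0,1)$, the function $f(x)+t\delta'^2h(x/\delta')$ is strongly convex and satisfies (12), and the least Lipschitz constant of its gradient is exactly $L$.

The next theorem shows why the quadratic of Lemma 2 cannot replace (13) when $n\ge2$. Put
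$$\nu=\sqrt{\frac{1-\tau}{1-\tau+u\tau^2}},\qquad R=\frac{\tau\nu}{1+(1-\tau)\nu}<1.$$

**Theorem 3.** *Let $\tau$ be admissible and let $\delta>0$. For all sufficiently small $\varepsilon>0$, the following hold for $f=\frac12x^TAx$ whenever the symmetric matrix $A$ has spectrum exactly $\{\tau-\varepsilon,\tau+\varepsilon\}$.*

*(a) For almost every $x_0$, all limit points of $\frac1k\log\|g_k\|$ lie within $\delta$ of $\log R$. In particular, the method converges linearly from these points if $\delta<-\log R$.*

*(b) If $r(\tau)>1$, the iterates diverge geometrically for a dense set of $x_0$, and they are unbounded for a dense $G_\delta$ set of $x_0$.*

**Proof.** The iterates stay in the plane spanned by the two eigencomponents of $x_0$, and $\|g_k\|/\|g_0\|$ depends only on the ratio of their lengths. So we may take $n=2$. Identify the plane with $\mathbb C$, so that $Az=\tau z+\varepsilon\bar z$.

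*Part 1: a map of the torus.* Let $\omega$ and $\omega+\phi$ be the arguments of $p_{k-1}$ and $g_k$, modulo $\pi$. A subscript $+$ denotes the next value. Normalize $g_k=e^{i(\omega+\phi)}$. After a full step, (6) gives
$$-d_k=g_k-me^{i\omega}=Ne^{i\omega_+},\qquad m=\tau\cos\phi+\varepsilon\cos(2\omega+\phi),$$
where $N=\|d_k\|$. Also $D_k=D=1-um\cos\phi$. Another full step gives $g_{k+1}=g_k-(D/N)Ae^{i\omega_+}$. Multiplying by $Ne^{-i\omega_+}=\bar g_k-me^{-i\omega}$, we obtain
$$\phi_+=\arg Z,\qquad \frac{\|g_{k+1}\|}{\|g_k\|}=\frac{|Z|}{N},\qquad Z=1-me^{i\phi}-D(\tau+\varepsilon e^{-2i\omega_+}). \tag{14}$$

For $\varepsilon=0$,
$$Z=(1-\tau)(\sin^2\phi-r\cos^2\phi)-i\tau\sin\phi\cos\phi,\qquad N^2=(1-\tau)^2\cos^2\phi+\sin^2\phi.$$
Neither vanishes. Test (4) becomes
$$\frac{\tau-\mu L}{2}\le(1-\mu)\frac{1-\tau\cos^2\phi}{1-u\tau\cos^2\phi}.$$
The right side is least at $\phi=0$, where the inequality is (7) and is strict. The first step is full by the descent lemma. By compactness, all steps are full for small $\varepsilon$.

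Change the circle coordinate by $\tan\theta=\nu\tan\phi$. The method is now a map $F_\varepsilon$ of $(\mathbb R/\pi\mathbb Z)^2$, with logarithmic growth $\ell_\varepsilon=\log(|Z|/N)$. Both are smooth in $(\omega,\theta,\varepsilon)$. The function $\ell_0$ depends only on $\theta$, and $F_0$ has the form
$$F_0(\omega,\theta)=(\omega+H(\theta),\,T(\theta)).$$

*Part 2: the map $T$.* The formula for $Z$ gives the generalized Boole transformation
$$\cot T(\theta)=\Lambda^{-1}\cot\theta-(1-\Lambda^{-1})\tan\theta.$$
In the variable $W=e^{2i\theta}$, it is the Blaschke product
$$B(W)=W\,\frac{W+\kappa}{1+\kappa W},\qquad \kappa=\frac2\Lambda-1\in(-1,1).$$
So $T$ has degree two and $T'=1+(1-\kappa^2)/|1+\kappa W|^2>1$. Also $T(0)=0$ and $T'(0)=\Lambda$.

Since $B(0)=0$, each positive power of $B$ has mean zero on the circle. Hence $T$ preserves Lebesgue measure. By Schwarz's lemma, the iterates of $B$ tend to zero locally uniformly in the disc. Every Fourier coefficient of a fixed positive power of these iterates therefore tends to zero, so $T$ is mixing.

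The imaginary part of $Z$ gives $|Z||\sin\phi_+|=\tau|\sin\phi\cos\phi|$. Hence
$$\ell_0=\log\frac{\tau\nu|\cos\theta|}{\sqrt{(1-\tau)^2\nu^2\cos^2\theta+\sin^2\theta}}+\log|\sin\phi|-\log|\sin\phi_+|.$$
The last two terms are integrable, and their means cancel by invariance. For $p,q\ge0$, not both zero, the mean of $\log\sqrt{p^2\cos^2\theta+q^2\sin^2\theta}$ is $\log\frac{p+q}2$. So the mean of $\ell_0$ is $\log R$.

*Part 3: averages along steep curves.* Lift the maps to $\mathbb R^2$. Fix $1<\lambda<\min T'$ and $K$ with $K+\max|H'|<\lambda K$. Call a tangent vector *steep* if $|d\omega|<K|d\theta|$. For small $\varepsilon$, $F_\varepsilon$ maps steep vectors to steep vectors and multiplies their $|d\theta|$ by at least $\lambda$.

For either sign, let $\Sigma_k^\varepsilon$ be the sum of $\pm(\ell_\varepsilon-\log R)-\delta$ over the first $k$ points of an orbit of $F_\varepsilon$. For $P>0$ and an integer $l$, put
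$$E_j=\sup\int_I\exp\big(\tfrac Pl\Sigma^\varepsilon_{jl}\big)\,d\theta.$$
The supremum is over steep $C^1$ graphs above $\theta$-intervals $I$ of length at most $\pi$. Graphs can be extended, so we may take $|I|=\pi$.

Divide $I$ into $2^l$ intervals $I'$, each mapped by $T^l$ onto an interval of length $\pi$. Distances contract geometrically under the inverse branches of $T$. So there is $C_0$, independent of $l$, such that on each $I'$ we have $(T^l)'\ge\pi/(C_0|I'|)$ and $\Sigma_l^0$ varies by at most $C_0$.

Fix $l\ge2PC_0$. For small $\varepsilon$, the following then hold uniformly over all steep graphs:

* the image under $F_\varepsilon^l$ of the piece above $I'$ consists of at most two graphs of the above kind;
* the new $\theta$-coordinate has derivative at least $\pi/(2C_0|I'|)$ on $I'$;
* $\sup_{I'}\frac Pl\Sigma_l^\varepsilon\le1+\inf_{I'}\frac Pl\Sigma_l^0$.

Changing variables on each $I'$ and summing gives
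$$E_{j+1}\le\frac{4eC_0}{\pi}\,E_j\int_0^\pi\exp\big(\tfrac Pl\Sigma_l^0\big)\,d\theta.$$
By the ergodic theorem and bounded convergence, the integral tends to $\pi e^{-P\delta}$ as $l\to\infty$. Choose $P$ with $4eC_0e^{-P\delta}<1/2$, then $l$ large, and then $\varepsilon$ small. We get $E_j\le\pi2^{-j}$.

Therefore $\Sigma^\varepsilon_{jl}\to-\infty$ almost everywhere on every steep curve, for both signs. Since $\ell_\varepsilon$ is bounded, the conclusion of (a) holds at almost every point of every steep curve.

*Part 4: the initial states become steep.* Let $s=\arg g_0$. Since $g_1=(I-A)g_0$, the states at time $1$ form the curve
$$\omega=s,\qquad \phi=\Gamma(\omega):=\arg(1-\tau-\varepsilon e^{-2i\omega})=\frac{\varepsilon\sin2\omega}{1-\tau}+O(\varepsilon^2).$$
This curve is not steep. Let $Y$ be the closed set of $s$ at which its tangent never becomes steep under iteration. We show that $Y$ is finite.

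Consider a graph $\theta=y(\omega)$ and its image $y_+$. Where $|y'|\le1/K$,
$$y_+'=\frac{T'y'+O(\varepsilon)}{1+H'y'+O(\varepsilon)},$$
and the denominator has modulus at most $\lambda<\min T'$. So there is $C_1$ such that a slope of modulus above $C_1\varepsilon$ grows geometrically until the tangent is steep. Where $|y'|\le C_1\varepsilon$, the chain rule gives
$$\frac{d\omega_+}{d\omega}=1+O(\varepsilon),\qquad y_+''=(T'+O(\varepsilon))\,y''+O(\varepsilon).$$
So there is $C_2$ such that, at these points, $|y''|>C_2\varepsilon$ implies $y_+''/y''\ge\lambda$.

We claim that at some time $k$ the whole curve is a graph, and that each of its points has
$$|y'|>C_1\varepsilon\quad\text{or}\quad|y''|>C_2\varepsilon. \tag{15}$$
Use the coordinate $t=\phi-\Gamma(\omega)$. By (14),
$$\operatorname{Im}\big(Ze^{-i\Gamma(\omega_+)}\big)=-(1-D)\sin\Gamma(\omega_+)+m\sin(\Gamma(\omega_+)-\phi).$$
At $t=0$, the real part is $-(1-\tau)r+O(\varepsilon)$. There we also have $m=\tau+O(\varepsilon)$, $1-D=u(\tau+O(\varepsilon))$ and $\omega_+-\omega=\varepsilon(1-\tau)^{-2}\sin2\omega+O(\varepsilon^2)$. Consequently, at $t=0$,
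$$t_+=c_0\varepsilon^j\sin2j\omega+O(\varepsilon^{j+1}),\qquad (j,c_0)=\begin{cases}\big(1,\ u\tau/(r(1-\tau)^2)\big),&u>0,\\[2pt] \big(2,\ -\tau/(r(1-\tau)^4)\big),&u=0.\end{cases}$$
At $t=\varepsilon=0$ we have $\omega_+=\omega$ and $\partial t_+/\partial t=\Lambda$.

Regard $\omega_k$ and $t_k$ as functions of $s$, with $t_1=0$, and measure errors in the $C^2$ norm. As long as $t_k=O(\varepsilon)$ and $k=O(\log(1/\varepsilon))$, Taylor's formula gives
$$\omega_{k+1}=\omega_k+O(\varepsilon),\qquad t_{k+1}=(\Lambda+O(\varepsilon))\,t_k+c_0\varepsilon^j\big(\sin2j\omega_k+O(\varepsilon)\big).$$
By induction, in this range,
$$\omega_k=s+o(1),\qquad t_k=b_k\big(\sin2js+o(1)\big),\qquad b_k=c_0\varepsilon^j\,\frac{\Lambda^{k-1}-1}{\Lambda-1},$$
where the errors are $O(\varepsilon\log(1/\varepsilon))$.

For any fixed $C_3$, the first $k$ with $|b_k|\ge C_3\varepsilon$ lies in this range. We have $\theta=\nu\phi+O(\phi^3)$, and $\|\Gamma\|_{C^2}=O(\varepsilon)$ independently of $C_3$. Since sine and cosine have no common zero, (15) follows when $C_3$ is large and $\varepsilon$ is then small.

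Now let $s_0\in Y$. All its slopes have modulus at most $C_1\varepsilon$. By (15), $|y''|>C_2\varepsilon$ at time $k$ on an interval $V$ around $s_0$. Let $V_i$ be the set of points of $V$ whose slopes at times $k,\dots,k+i$ all have modulus at most $C_1\varepsilon$.

By induction, $V_i$ is an interval on which, at time $k+i$, the derivative $y''$ has constant sign and $|y''|\ge C_2\varepsilon\lambda^i$. Indeed, the next slope is then monotone on $V_i$, so $V_{i+1}$ is again an interval. On $V_i$ we have $d\omega_{k+i}/ds\ge\frac12(1-O(\varepsilon))^i$, while the slope varies by at most $2C_1\varepsilon$. Hence $|V_i|\to0$ and $Y\cap V=\{s_0\}$. So $Y$ is finite.

*Part 5: conclusion.* Every $s\notin Y$ has a neighbourhood that some iterate maps diffeomorphically onto a steep curve. Part 3 now proves (a).

Suppose $r>1$. Since $\ell_0(0)=\log r$, there is a strip $|\theta|\le\theta_0$ on which $\ell_\varepsilon\ge\frac12\log r$ for small $\varepsilon$. The $\theta$-extent of a steep arc grows geometrically, so some image of it crosses this strip. The image of a steep arc crossing the strip crosses it again, because $T(0)=0$ and $T'>1$.

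Nested compact subarcs therefore give a point whose orbit eventually stays in the strip. Such points occur in every interval of $s$, and their gradients grow geometrically. Finally, each $x_k$ is continuous in $x_0\neq0$, so the set where $\sup_k\|x_k\|=\infty$ is a $G_\delta$. This proves (b). ∎

**Remark 4.** Theorem 3 covers only two close eigenvalues. We do not know whether, for $n\ge2$, some other quadratic can exhibit the stable divergence of Theorem 2.

## 4 Numerical Values

We evaluate the formulas at the parameters $\mu=0.2$ and $c=0.1$ of [1], so that $L=0.9$ in our normalization. The value of $\rho$ plays no role. The numbers below come from the closed forms and not from computer runs.

**Example.** Take $u=0$ and $\tau=0.68$. Then $r=9/8$, and (7) reads $0.068\le0.0935$. On $f=0.34\|x\|^2$, every step after the first multiplies $\|g_k\|$ by $9/8$. After a sufficiently small splitting of the eigenvalue into two, the average factor per step is close to $R=17/33$ for almost every starting point.

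Table 1. The values of $u$ tested in [1]. The last two columns are limits as $\tau\downarrow1-c_*$.

| $u$ | $\eta$ | $c_*$ | Condition number bound $2/c_*$ | Rate $R$ |
|---|---|---|---|---|
| 0.1 | −3.095 | 0.318 | 6.29 | 0.491 |
| 0.2 | −2.690 | 0.301 | 6.65 | 0.482 |
| 0.4 | −1.880 | 0.260 | 7.68 | 0.457 |
| 0.6 | −1.070 | 0.208 | 9.62 | 0.420 |
| 0.8 | −0.260 | 0.133 | 15.06 | 0.349 |
| 1.0 | 0.550 | 0 | – | – |

For each of the first five settings, Theorem 2 gives an open set of well-conditioned strongly convex problems on which the method diverges. The experiments of [1] estimate $L$, whereas our results, like the theorem of [1], concern a fixed valid $L$.

## References

[1] M. Sun and J. Liu, A new family of conjugate gradient method with Armijo line search, received November 2009.

[2] Z.-J. Shi and J. Guo, A new family of conjugate gradient methods, *J. Comput. Appl. Math.* 224 (2009), 444–457.

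[3] Z.-J. Shi and J. Shen, New inexact line search method for unconstrained optimization, *J. Optim. Theory Appl.* 127 (2005), 425–446.

[4] M. J. D. Powell, Nonconvex minimization calculations and the conjugate gradient method, *Lecture Notes in Math.* 1066, Springer, 1984, 122–141.

[5] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686, 2026.

[6] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* 26 (2016), 57–95.

[7] B. Goujaud, A. Taylor and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, *Math. Program.*, 2025.

[8] M. Hernanz, The optimal rate constant of heavy-ball momentum on smooth strongly convex functions, arXiv:2611.12310, 2026.

[9] J. Franks, Necessary conditions for stability of diffeomorphisms, *Trans. Amer. Math. Soc.* 158 (1971), 301–308.

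[10] K. Umeno and K. Okubo, Exact Lyapunov exponents of the generalized Boole transformations, *Prog. Theor. Exp. Phys.* (2016), 021A01.

[11] D. Dolgopyat, Limit theorems for partially hyperbolic systems, *Trans. Amer. Math. Soc.* 356 (2004), 1637–1689.

[12] K. van den Doel and U. Ascher, The chaotic nature of faster gradient descent methods, *J. Sci. Comput.* 51 (2012), 560–581.
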